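# Reference-Governed Global Search for Safe Optimal Output Agreement under Nonconvex Safety Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers nonlinear agents that must agree on the minimizer of an aggregate cost while each output stays in its own safe set. The safe sets and costs may be nonconvex, and cost gradients are sensed only at the current outputs. We design a hybrid reference governor that runs a branch-and-bound search over a strongly connected digraph and moves the agents under dynamic safety margins. We assume that the global minimizer is unique, lies in a known cube and is reachable, that each agent's own constraints are regular there, and that a lower curvature bound for each cost is known. Given a stabilizing tracking layer, the outputs then remain safe and converge to the global minimizer, even when it lies on an obstacle boundary. No small-gain condition is needed. Convergence is exponential under quadratic growth and locally exponential tracking with quadratic margins. On a compact feasible set with regular constraints, the growth condition holds for almost every linear perturbation of the cost. Lower bounds show that uniqueness and growth cannot be dropped, and that the worst-case time must be exponential in the output dimension.

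**Key words:** Feedback optimization; Reference governor; Dynamic safety margin; Nonconvex constraints; Global optimization.

## 1 Introduction

In feedback optimization, measurements drive a plant toward an optimal steady state [2]. In the networked version, agents with separate costs seek a common output that minimizes the sum of those costs [3]. When the outputs are positions of vehicles, the constraints describe walls and obstacles. They must then hold during the whole transient, and they are rarely convex.

One approach filters a gradient flow through control barrier functions (CBFs) [4]. Delimpaltadakis et al. [5] enforce state constraints of a dynamic plant in this way. They prove local stability of interior optima, and global stability under convexity and further conditions. The static flows of Ren et al. [6] converge to Karush–Kuhn–Tucker (KKT) points. Without safety constraints, nonconvex distributed feedback optimization likewise targets stationary points [7].

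A second approach places an optimizer above a tracking controller. Ma, Liang and Hong [8] reach boundary optima safely for linear agents with one common convex safe set, under a small-gain condition. The closest work is that of Shangguan, Xiao, Yang and Guan [1]. They treat nonlinear agents by a network-wide quadratic program (QP) built from the dynamic safety margins (DSMs) of explicit reference governors [9, 10]. Their main result [1, Theorem 2] gives safety and asymptotic convergence to the optimum. It requires strongly convex costs, a convex feasible set, a weight-balanced graph, a compact invariant set, a strongly regular QP, DSM compatibility and a small-gain inequality. For obstacles they give a local escape mechanism, and they leave optima on nonconvex boundaries open.

Global behavior has been studied in separate settings. Reference governors can follow planned paths to a prescribed goal [11, 12]. Sampled-data extremum seeking can be driven by global optimization algorithms, without transient output constraints [13, 14]. In static optimization, second-order lower bounds [15] keep the number of branch-and-bound cells near a nondegenerate minimizer bounded [16, 17]. Private constraints can be handled by exchanging linear outer approximations [18]. We use all of these ideas, together with the two-layer architecture of [1].

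This paper strengthens [1, Theorem 2] to nonconvex problems and adds a rate. Two difficulties arise when the queries of a global search are physical motions. First, the safety margins vanish near a boundary optimum, so the agents slow down where accurate samples are needed. Second, the outputs follow every query, so all late queries must concentrate at the optimum, and not only the best ones. The main contributions are the following.

- We construct a governor that keeps the outputs safe and steers them to the global minimizer, for all positive gains (Theorem 1). The minimizer must be unique, reachable, regular for each agent and contained in a known cube, and lower curvature bounds for the costs must be known. Convexity, weight balance, QP regularity and small gain are not required.

- Under quadratic growth and locally exponential tracking with quadratic margins, we prove exponential convergence. The new steps are a transfer-time bound that does not depend on the distance to the boundary (Lemma 2) and a self-tuning splitting rule that localizes every late query without knowing a feasible point (Lemma 5).

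- We show that reachability is necessary for regular safe sets. In output dimension $p\ge3$, no deterministic governor can dispense with uniqueness, guarantee a rate without growth, or avoid a worst-case time exponential in $p$ (Propositions 2 and 3).

The price is a more elaborate governor than that of [1]. It is hybrid, relays indexed packets, stores a search tree, and plans paths in each agent's own safe set.

**Notation.** $B(z,a)$ is the closed Euclidean ball with center $z$ and radius $a$, and $[a]_+:=\max\{a,0\}$. An overline on a set denotes its closure. The radius of a cube is half of its diagonal.

## 2 Safe Output Agreement under Nonconvex Constraints

Each agent $i\in\mathcal N:=\{1,\dots,N\}$ is a plant in closed loop with a possibly dynamic tracking controller:
$$
\dot\chi_i=\mathcal F_i(\chi_i,g_i),\qquad \dot g_i=\rho_i,\qquad y_i=h_i(\chi_i). \tag{1}
$$
Here $\chi_i\in\mathbb R^{n_i}$ collects the plant and controller states, $y_i\in\mathbb R^p$ is the output, and $g_i\in\mathbb R^p$ is the reference. The governor chooses $\rho_i$. The safe set of agent $i$ is
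$$
\mathcal G_i:=\{r\in\mathbb R^p:\eta_{ik}(r)\ge0,\ k\in\mathcal K_i\},
$$
where $\mathcal K_i$ is finite. Let $\mathcal G_i^\circ$ be the set on which all these inequalities are strict. The agreement value is defined by
$$
\min_{r\in\mathcal S}\ C(r):=\sum_{i\in\mathcal N}c_i(r),\qquad \mathcal S:=\bigcap_{i\in\mathcal N}\mathcal G_i. \tag{2}
$$

**Assumption 1 (Communication graph).** The communication digraph is strongly connected, and a packet crosses an edge within time $\tau>0$. The agents share a clock and know $N$, $\tau$ and their own indices.

**Assumption 2 (Objectives and constraints).** The functions $c_i$ and $\eta_{ik}$ have locally Lipschitz gradients, and the following hold.

(a) Problem (2) has a unique global minimizer $r^\star$, with value $C^\star$. The agents know a closed cube $X\ni r^\star$, with center $z_X$ and radius $\delta_0$.

(b) Agent $i$ knows a number $\sigma_i\ge0$ such that $c_i+\frac{\sigma_i}{2}\|\cdot\|^2$ is convex on $B(z_X,3\delta_0)$. It also knows a Lipschitz constant $\beta_i$ of its gradients $\nabla\eta_{ik}$ on $X$.

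(c) For each $i$ there is a unit vector $v_i$ such that $\nabla\eta_{ik}(r^\star)^\top v_i>0$ whenever $\eta_{ik}(r^\star)=0$.

For convex costs one takes $\sigma_i=0$. Item (c) is the Mangasarian–Fromovitz condition for each agent separately. The set $\mathcal S$ may be disconnected or have empty interior, and (2) need not have KKT multipliers.

Agent $i$ knows its own dynamics and constraints and measures $\chi_i$. Of its cost it senses only $\nabla c_i(y_i(t))$. Integrating $\nabla c_i(y_i)^\top\dot y_i$ gives $c_i(y_i(t))-c_i(y_i(0))$. Additive constants do not affect the minimizer, so we normalize $c_i(y_i(0))=0$ and regard $c_i(y_i(t))$ as available.

Let $g_i(0)\in\mathcal G_i^\circ$, and let $\mathcal R_i$ be the connected component of $\mathcal G_i^\circ$ that contains $g_i(0)$. We call $r^\star$ *reachable* if
$$
r^\star\in\overline{\mathcal R_i},\qquad i\in\mathcal N. \tag{3}
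$$
By Assumption 2(c), this is automatic when every $\mathcal G_i^\circ$ is connected.

**Problem 1 (Safe global output agreement).** Using local measurements and packets from neighbors, choose the $\rho_i$ so that $y_i(t)\in\mathcal G_i$ for all $t\ge0$ and $y_i(t)\to r^\star$ for every $i\in\mathcal N$.

## 3 Transient Margins and Reference Transfers

This section describes how a single agent moves its reference along a path. Write $\tilde\chi_i:=\chi_i-\chi_i^\star(g_i)$ for the tracking error, with $\chi_i^\star$ as below. A solution of (1) with $\rho_i=0$ is called *frozen*.

### 3.1 Tracking layer

**Assumption 3 (Tracking layer and DSM).** The map $\mathcal F_i$ is locally Lipschitz and $h_i$ is $C^1$. A locally Lipschitz map $\chi_i^\star$ on $\mathcal G_i$ satisfies $\mathcal F_i(\chi_i^\star(g),g)=0$ and $h_i(\chi_i^\star(g))=g$. An open set $\mathcal D_i\subseteq\mathbb R^{n_i}\times\mathcal G_i^\circ$ contains the points $(\chi_i^\star(g),g)$, $g\in\mathcal G_i^\circ$, and a function $V_i\in C^1(\mathcal D_i)$ vanishes at them. For a locally Lipschitz threshold $\Gamma_i:\mathcal G_i^\circ\to(0,\infty)$ and the set
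$$
\mathcal A_i:=\{(\chi,g)\in\mathcal D_i:\ \Gamma_i(g)-V_i(\chi,g)\ge0\}, \tag{4}
$$
the following hold.

(a) On $\mathcal D_i$, $\nabla_\chi V_i^\top\mathcal F_i\le0$ and $V_i\ge\alpha_i(\|\tilde\chi_i\|)$ for a class-$\mathcal K$ function $\alpha_i$.

(b) On $\mathcal A_i$, $h_i(\chi)\in\mathcal G_i$. For each compact $Y\subset\mathcal G_i^\circ$, the set $\{(\chi,g)\in\mathcal A_i:g\in Y\}$ is compact.

(c) Every frozen solution starting in $\mathcal A_i$ satisfies $\tilde\chi_i(t)\to0$.

This is the setting of [1, Section 3]. Item (b) is what the safety and stability-domain thresholds there are built to provide, and $\Gamma_i$ stands for their minimum or a conservative estimate of it. The function $V_i$ need not decrease strictly.

Define the clearance $d_i(r):=\min\{1,\operatorname{dist}(r,\mathbb R^p\setminus\mathcal G_i^\circ)\}$, which is 1-Lipschitz. The next assumption is needed only for the rate.

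**Assumption 4 (Exponential tracking near the optimum).** There are $\varepsilon_0,a_1,\dots,a_5>0$ such that, for all $(\chi_i,g_i)\in\mathcal A_i$ with $g_i\in B(r^\star,\varepsilon_0)$,
$$
a_1\|\tilde\chi_i\|^2\le V_i\le a_2\|\tilde\chi_i\|^2,\qquad \Gamma_i(g_i)\ge a_3d_i(g_i)^2, \tag{5}
$$
and the frozen solution from this point obeys $\|\tilde\chi_i(t)\|\le a_4e^{-a_5t}\|\tilde\chi_i(0)\|$.

The bound on $\Gamma_i$ has the natural order. If $h_i$ is $L$-Lipschitz, then $a_1\|\tilde\chi_i\|^2\le V_i\le a_1d_i(g_i)^2/L^2$ already forces $\|y_i-g_i\|\le d_i(g_i)$.

### 3.2 Transfer along a path

Let $\gamma:[0,l]\to\mathcal R_i$ be a polygonal path, parametrized by arc length, from the current reference to a waypoint $w$. Fix a gain $\kappa_i>0$ and a scale $\delta>0$. A *transfer at scale $\delta$* sets $g_i=\gamma(s)$, where $s$ starts at $0$ and
$$
\dot s=\kappa_i\frac{[\,b_i(g_i)-V_i(\chi_i,g_i)\,]_+}{\sqrt{b_i(g_i)}},\qquad b_i(g):=\min\{\Gamma_i(g),\delta^2\}. \tag{6}
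$$
Once $s=l$, the reference is frozen. The transfer ends at the first time when
$$
s=l,\qquad V_i\le\delta^2,\qquad \|y_i-w\|\le\delta. \tag{7}
$$
Law (6) is an explicit reference governor [9] with a capped and normalized margin.

**Lemma 1 (Safety and completion).** *Under Assumption 3, a transfer starting in $\mathcal A_i$ stays in $\mathcal A_i$ and ends in finite time. Throughout, $\|\rho_i\|\le\kappa_i\delta$ and $V_i\le\max\{V_i^0,\delta^2\}$, where $V_i^0$ is the initial value of $V_i$. Frozen solutions also stay in $\mathcal A_i$.*

**Proof.** The dynamics of $(\chi_i,s)$ are locally Lipschitz while the state is in $\mathcal D_i$. Let $H$ denote either $\Gamma_i(g_i)$ or the constant $\max\{V_i^0,\delta^2\}$. In both cases $H\ge b_i$, and $V_i\le H$ initially. On any interval where $V_i>H$, the reference is constant by (6), so $V_i-H$ does not increase. Hence $V_i-H$ never becomes positive.

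The state therefore stays in the compact part of $\mathcal A_i$ over $\gamma([0,l])$, and the solution can be continued. The same argument applies to frozen solutions. Moreover, $\dot s\le\kappa_i\sqrt{b_i}\le\kappa_i\delta$.

Suppose that $s(t)<l$ for all $t$. Then $s$ converges, and $g_i(t)\to\bar g$ for some $\bar g$. Choose $t_j\to\infty$ such that $\chi_i(t_j)\to\bar\chi$, so that $(\bar\chi,\bar g)\in\mathcal A_i$. By Assumption 3(c), the frozen solution from this point has $V_i\le b_i(\bar g)/4$ on some interval $[t',t'+1]$. By Gronwall's inequality, $\chi_i(t_j+\cdot)$ converges to that solution uniformly on $[0,t'+1]$. Thus $\dot s\ge\kappa_i\sqrt{b_i(\bar g)}/2$ on $[t_j+t',t_j+t'+1]$ for all large $j$, which contradicts the convergence of $s$.

So $s$ reaches $l$. Assumption 3(c) then gives (7) after a finite time. ∎

### 3.3 A scale-free bound on the transfer time

Near a boundary the admissible speed is small. The next lemma shows that this costs no time when the path shrinks at the same rate.

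**Lemma 2 (Scale-free transfer time).** *Let Assumptions 3 and 4 hold, and fix $\bar l,\underline b>0$. There is $T<\infty$ with the following property for all $\delta\in(0,\delta_0]$. If the path lies in $B(r^\star,\varepsilon_0)$, has length at most $\bar l\delta$ and satisfies $b_i\ge\underline b\delta^2$, and if the transfer starts in $\mathcal A_i$ with $V_i^0\le4\delta^2$, then it lasts at most $T$.*

**Proof.** Put $E:=2/\sqrt{a_1}$. By Lemma 1, $\|\tilde\chi_i\|\le E\delta$ during the transfer and along every frozen solution issued from it. All these states lie in a bounded set that does not depend on $\delta$. Let $L$ be a Lipschitz constant of $\mathcal F_i$ and $h_i$ on a ball containing this set, and of $\chi_i^\star$ on $\mathcal G_i\cap B(r^\star,\varepsilon_0)$. Choose first $T_0$ and then $\epsilon\in(0,\kappa_i\sqrt{\underline b}/2)$ such that
$$
E':=a_4Ee^{-a_5T_0}+\big(e^{L(T_0+1)}+L\big)\epsilon
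\quad\text{satisfies}\quad a_2E'^2\le\underline b/2 .
$$

Consider a window $[t,t+T_0+1]$ on which $s<l$, and suppose that $s$ gains at most $\epsilon\delta$ in it. By Gronwall's inequality, $\chi_i$ stays within $e^{L(T_0+1)}\epsilon\delta$ of the frozen solution issued at time $t$. Also, $\chi_i^\star(g_i)$ moves by at most $L\epsilon\delta$. On the last unit of time of the window we therefore have $\|\tilde\chi_i\|\le E'\delta$, and so $V_i\le\underline b\delta^2/2\le b_i/2$. Then (6) gives $\dot s\ge\kappa_i\sqrt{\underline b}\,\delta/2>\epsilon\delta$ during that unit of time, a contradiction.

Each such window thus advances $s$ by more than $\epsilon\delta$, and $s=l$ is reached within time $(\bar l/\epsilon+1)(T_0+1)$. At time $t$ after arrival, $\|\tilde\chi_i\|\le a_4Ee^{-a_5t}\delta$. Since $V_i\le a_2\|\tilde\chi_i\|^2$ and $\|y_i-w\|\le L\|\tilde\chi_i\|$, condition (7) holds after a further time that does not depend on $\delta$. ∎

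## 4 Distributed Safe Global Search

This section defines the governor. A *cell of depth $n$* is one of the $2^{np}$ closed dyadic subcubes of $X$, and its radius is $\delta_n:=2^{-n}\delta_0$.

In an *exchange*, each agent issues one time-stamped packet, and every agent forwards new packets to its out-neighbors. The next step starts $N\tau$ after the latest stamp. By Assumption 1, all agents hold all $N$ packets by then. Local computations are treated as instantaneous, and references are frozen between transfers.

### 4.1 Evaluation of a cell

For $x,x'\in\mathcal R_i$, let $D_i(x,x')$ be the infimum of the lengths of polygonal paths from $x$ to $x'$ in $\mathcal R_i$. It is finite because $\mathcal R_i$ is open and connected. The *clearance of a path* is the minimum of $d_i$ along it.

A cell $Q$ with center $z$ and radius $\delta$ receives a bound $\Lambda(Q)$ in three steps.

**Step 1 (Screening).** In one exchange, each agent reports whether $Q$ meets $\overline{\mathcal R_i}$. If some answer is negative, then $\Lambda(Q):=+\infty$ and the evaluation ends.

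**Step 2 (Visit).** Agent $i$ picks a waypoint $w_i\in\mathcal R_i\cap B(z,2\delta)$ at which $d_i$ is at least half of its supremum over this nonempty set. Among the polygonal paths from $g_i$ to $w_i$ in $\mathcal R_i$ of length at most $D_i(g_i,w_i)+3\delta$, it picks one whose clearance is at least half of the supremum. It performs a transfer at scale $\delta$ along this path. At the end it records its output $\hat y_i$, together with $c_i(\hat y_i)$ and $\nabla c_i(\hat y_i)$.

**Step 3 (Bounding).** In a second exchange, the agents share their coefficients of the linear program
$$
\begin{aligned}
\min_{r\in Q}\quad&\sum_{i\in\mathcal N}\big[c_i(\hat y_i)+\nabla c_i(\hat y_i)^\top(r-\hat y_i)-8\sigma_i\delta^2\big]\\
\text{s.t.}\quad&\eta_{ik}(z)+\nabla\eta_{ik}(z)^\top(r-z)+\tfrac12\beta_i\delta^2\ge0,\qquad i\in\mathcal N,\ k\in\mathcal K_i .
\end{aligned} \tag{8}
$$
Each agent solves (8), whose value is $+\infty$ if it is infeasible. Then $\Lambda(Q)$ is the larger of this value and the bound of the parent of $Q$. For $Q=X$ it is the value of (8).

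### 4.2 Choice of cells

All agents keep identical copies of a partition $\mathcal P$ of $X$ into cells. They evaluate $X$, fix a common $m_0=m_1>0$, and set
$$
\mathcal P:=\{X\},\qquad \Lambda_0:=\Lambda(X),\qquad U_0:=\Lambda_0+m_0\delta_0^2 .
$$
They then run phases $n=1,2,\dots$.

In phase $n$, as long as some $Q\in\mathcal P$ satisfies
$$
\operatorname{depth}Q<n,\qquad \Lambda(Q)\le\min_{Q'\in\mathcal P}\Lambda(Q')+m_n\delta_n^2, \tag{9}
$$
the first such cell in a fixed ordering is *split*. This means that its $2^p$ children are evaluated one after another and then replace it in $\mathcal P$. When no cell satisfies (9), the phase ends with the update
$$
\Lambda_n:=\min_{Q\in\mathcal P}\Lambda(Q),\qquad U_n:=\Lambda_n+m_n\delta_n^2,\qquad
m_{n+1}:=\begin{cases}2m_n,&U_n>U_{n-1},\\ m_n,&\text{otherwise.}\end{cases} \tag{10}
$$

**Remark 1 (Role of the slack).** Ordinary branch-and-bound discards cells by comparison with the cost of a feasible point. Here the agents sample at different points and may never sample in $\mathcal S$. The number $U_n$ replaces the missing upper bound, and (10) enlarges the slack whenever this substitute increases.

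## 5 Optimality Preservation of the Search

This section shows that the search concentrates at $r^\star$. In Lemmas 3–5 we suppose that Assumptions 1–3 and (3) hold and that $(\chi_i(0),g_i(0))\in\mathcal A_i$. By Lemma 1, every evaluation then ends in finite time. Define the constraint violation
$$
\nu(r):=\max_{i,k}\,[-\eta_{ik}(r)]_+ .
$$

### 5.1 Second-order bounds and localization

Let $\vartheta_i$ be a Lipschitz constant of $\nabla c_i$ on $B(z_X,3\delta_0)$. Put $\vartheta:=8\sum_i(\sigma_i+\vartheta_i)$ and $\beta:=\max_i\beta_i$. The governor does not use the $\vartheta_i$.

**Lemma 3 (Validity and accuracy of the bounds).** *Let $Q$ be an evaluated cell of radius $\delta$.*

*(a) If $r^\star\in Q$, then $\Lambda(Q)\le C^\star$.*

*(b) If $\Lambda(Q)<\infty$, then some $r_Q\in Q$ satisfies*
$$
C(r_Q)\le\Lambda(Q)+\vartheta\delta^2,\qquad \nu(r_Q)\le\beta\delta^2. \tag{11}
$$

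**Proof.** Suppose that $Q$ passes the screening. By (7), $\|\hat y_i-z\|\le3\delta$. Hence $\hat y_i\in B(z_X,3\delta_0)$, and $\|r-\hat y_i\|\le4\delta$ for all $r\in Q$. For such $r$,
$$
-8\sigma_i\delta^2\le c_i(r)-c_i(\hat y_i)-\nabla c_i(\hat y_i)^\top(r-\hat y_i)\le8\vartheta_i\delta^2,
$$
$$
\big|\eta_{ik}(r)-\eta_{ik}(z)-\nabla\eta_{ik}(z)^\top(r-z)\big|\le\tfrac12\beta_i\delta^2 .
$$

A cell containing $r^\star$ passes the screening by (3). By the two estimates, $r^\star$ is feasible for (8) with objective value at most $C^\star$. The ancestors of the cell also contain $r^\star$, so (a) follows by induction on the depth. For (b), apply the two estimates to a solution $r_Q$ of (8). ∎

In particular, $\min_{\mathcal P}\Lambda\le C^\star$ at all times. This minimum never decreases, because a child's bound is at least that of its parent.

**Lemma 4 (Localization).** *Every phase ends and contains at least one visit. Along the sequence of evaluated cells, $\max_{r\in Q}\|r-r^\star\|\to0$.*

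**Proof.** There are finitely many cells of depth less than $n$, and each is split at most once. So phase $n$ ends. By (9), the cell attaining $\Lambda_n$ then has depth $n$, and so it was created in this phase. Its bound is finite, so it was visited.

List the split cells as $Q_1,Q_2,\dots$. They are distinct, so their radii tend to zero. A cell split in phase $n$ has bound at most $C^\star+m_n\delta_n^2$, and $m_n\delta_n^2\le2^{-n}m_0\delta_0^2\to0$. By (11), every limit point of $(r_{Q_j})$ is feasible and has cost at most $C^\star$. It therefore equals $r^\star$. Since $X$ is compact, $r_{Q_j}\to r^\star$. Finally, every evaluated cell other than $X$ is a child of the cell being split at that time. ∎

### 5.2 Quadratic growth

The next assumption is also needed only for the rate.

**Assumption 5 (Quadratic growth).** There are $\mu,\xi>0$ such that, for all $r$ near $r^\star$,
$$
C(r)-C^\star+\xi\nu(r)\ge\mu\|r-r^\star\|^2. \tag{12}
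$$

Call a point of $\mathcal S$ *jointly regular* if a single unit vector $v$ satisfies $\nabla\eta_{ik}^\top v>0$ for all pairs $(i,k)$ active at that point. Part (c) below is a known consequence of Alexandrov's theorem (compare [19]), and we include its short proof.

**Proposition 1 (Growth in convex and generic problems).** *Let $C$ and the $\eta_{ik}$ be $C^1$, and let $\mathcal S\ne\emptyset$. Consider the property that, for some $r^\star\in\mathcal S$ and $\mu>0$,*
$$
C(r)-C(r^\star)\ge\mu\|r-r^\star\|^2,\qquad r\in\mathcal S. \tag{13}
$$

*(a) If (13) holds and $r^\star$ is jointly regular, then $r^\star$ is the unique minimizer, and Assumptions 2(c) and 5 hold.*

*(b) Property (13) holds if $\mathcal S$ is convex and $C$ is strongly convex.*

*(c) If $\mathcal S$ is compact, then (13) holds for the cost $C_a(r):=C(r)+a^\top r$, for Lebesgue-almost every $a\in\mathbb R^p$.*

**Proof.** (a) Uniqueness and Assumption 2(c) are immediate. Choose $\varkappa>0$ such that the constraints active at $r^\star$ satisfy $\nabla\eta_{ik}^\top v\ge1/\varkappa$ near $r^\star$. Then $r':=r+\varkappa\nu(r)v$ lies in $\mathcal S$ for all $r$ near $r^\star$. The function $C-C^\star-\mu\|\cdot-r^\star\|^2$ is nonnegative at $r'$ and has a Lipschitz constant $L>0$ near $r^\star$. This gives (12) with $\xi=L\varkappa$.

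(b) Combine strong convexity with the optimality condition $\nabla C(r^\star)^\top(r-r^\star)\ge0$ on $\mathcal S$.

(c) The function $\varphi(a):=-\min_{\mathcal S}C_a$ is convex and globally Lipschitz. Alexandrov's theorem states that a finite convex function has a second-order expansion almost everywhere [20]. At such a point $a$, the expansion and the Lipschitz bound give $J>0$ with
$$
\varphi(a+u)\le\varphi(a)+\nabla\varphi(a)^\top u+\tfrac J2\|u\|^2,\qquad u\in\mathbb R^p .
$$
If $r^\star$ minimizes $C_a$ on $\mathcal S$, then $-r^\star$ is a subgradient of $\varphi$ at $a$, so $\nabla\varphi(a)=-r^\star$. For $r\in\mathcal S$ we have $\varphi(a+u)\ge-C_a(r)-u^\top r$. Therefore
$$
C_a(r)-C_a(r^\star)\ge u^\top(r^\star-r)-\tfrac J2\|u\|^2 .
$$
The choice $u=(r^\star-r)/J$ gives (13) with $\mu=1/(2J)$. ∎

### 5.3 Bounded work per phase

**Lemma 5 (Clustering of all late queries).** *Let Assumption 5 hold. There is a constant $R$, independent of the initial condition, such that for all sufficiently large $n$ every cell evaluated in phase $n$ has depth $n$ and lies in $B(r^\star,R\delta_n)$. There are at most $(R\sqrt p)^p$ such cells.*

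**Proof.** We first extend (12) to $X$. Let $Y$ be the compact set obtained by removing from $X$ an open neighborhood of $r^\star$ on which (12) holds. The continuous functions $C-C^\star+j\nu$ are nondecreasing in $j$. By uniqueness of $r^\star$, each point of $Y$ makes one of them positive, so by compactness one of them is positive on all of $Y$. After increasing $\xi$ and decreasing $\mu$, (12) therefore holds on $X$.

Put $K_0:=\vartheta+\xi\beta$. By (11) and (12), every evaluated cell $Q$ of radius $\delta$ with a finite bound satisfies
$$
\mu\|r_Q-r^\star\|^2\le\Lambda(Q)-C^\star+K_0\delta^2. \tag{14}
$$
The cell attaining $\Lambda_n$ has depth $n$, so $0\le C^\star-\Lambda_n\le K_0\delta_n^2$. Since $m_n\le2m_{n-1}$,
$$
U_n-U_{n-1}=\Lambda_n-\Lambda_{n-1}+\Big(\frac{m_n}{4}-m_{n-1}\Big)\delta_{n-1}^2\le\Big(K_0-\frac{m_{n-1}}2\Big)\delta_{n-1}^2 .
$$
A doubling at the end of phase $n$ thus requires $m_{n-1}<2K_0$, and then $m_{n+1}<8K_0$. Hence $m_n\le\bar m:=\max\{m_0,8K_0\}$ for all $n$. There are only finitely many doublings, so $U_n\le U_{n-1}$ for all large $n$.

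Fix such an $n$. Every cell split in phase $n$ has bound at most $U_n\le U_{n-1}$. At the end of phase $n-1$, however, every cell of $\mathcal P$ of depth less than $n-1$ had bound greater than $U_{n-1}$. None of these cells is split in phase $n$. So phase $n$ splits only cells of depth $n-1$ and evaluates only cells of depth $n$.

A split cell $Q$ has $\Lambda(Q)\le C^\star+\bar m\delta_n^2$ and diameter $4\delta_n$. By (14), it lies in $B(r^\star,R\delta_n)$ with
$$
R:=4+\sqrt{(\bar m+4K_0)/\mu}.
$$
The evaluated cells have side $2\delta_n/\sqrt p$ and disjoint interiors, and they lie in a cube of side $2R\delta_n$. Comparing volumes gives the count. ∎

## 6 Convergence Analysis via a Scaling Argument

It remains to pass from cells to physical trajectories. We show that consecutive waypoints are joined by paths whose length and clearance are both of the order of the cell radius, and then apply Lemma 2.

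### 6.1 Geometry near a regular point

**Lemma 6 (Inward translation).** *Let $x_0\in\overline{\mathcal R_i}$, and let a unit vector $v$ satisfy $\nabla\eta_{ik}(x_0)^\top v>0$ whenever $\eta_{ik}(x_0)=0$. There are $\theta,\varepsilon\in(0,1]$, depending only on the constraints, $x_0$ and $v$, such that the following hold for $x,x'\in\mathcal G_i\cap B(x_0,\varepsilon)$.*

*(a) For $0<t\le\varepsilon$, we have $x+tv\in\mathcal R_i$ and $d_i(x+tv)\ge\theta\max\{t,d_i(x)\}$.*

*(b) If $x,x'\in\mathcal R_i$, then $D_i(x,x')\le\|x-x'\|/\theta$.*

**Proof.** Choose $\theta',\varepsilon'\in(0,1]$ such that, on $B(x_0,3\varepsilon')$, the constraints inactive at $x_0$ are positive and the active ones satisfy $\nabla\eta_{ik}^\top v>\theta'\|\nabla\eta_{ik}\|$. By the mean value theorem,
$$
B(x+tv,\theta't)\subset\mathcal G_i^\circ\qquad\text{for }x\in\mathcal G_i\cap B(x_0,\varepsilon'),\ \ 0<t\le\varepsilon'. \tag{15}
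$$
Since $d_i$ is 1-Lipschitz, it follows that
$$
d_i(x+tv)\ge\max\{\theta't,\ d_i(x)-t\}\ge\tfrac{\theta'}2\max\{t,d_i(x)\}.
$$

Take distinct $x,x'\in\mathcal G_i^\circ\cap B(x_0,\theta'\varepsilon'/2)$, and put $t:=\|x-x'\|/\theta'\le\varepsilon'$. By (15), the polygon with vertices $x$, $x+tv$, $x'+tv$, $x'$ lies in $\mathcal G_i^\circ$. Its length is at most $3\|x-x'\|/\theta'$. Thus $\mathcal G_i^\circ\cap B(x_0,\theta'\varepsilon'/2)$ lies in a single component of $\mathcal G_i^\circ$. This component is $\mathcal R_i$, because $x_0\in\overline{\mathcal R_i}$. Both claims follow with $\theta:=\theta'/3$ and $\varepsilon:=\theta'\varepsilon'/4$. ∎

### 6.2 Safe convergence to the global minimizer

**Theorem 1 (Safety, global optimality and exponential rate).** *Let Assumptions 1–3 hold, and let $\kappa_1,\dots,\kappa_N,m_0>0$ be arbitrary. Suppose that $(\chi_i(0),g_i(0))\in\mathcal A_i$ for all $i$ and that $r^\star$ is reachable. Under the governor of Section 4, the following hold for every $i\in\mathcal N$.*

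*(i) The closed-loop solution exists for all $t\ge0$, with finitely many exchanges in each bounded interval. It remains in $\mathcal A_i$. In particular,*
$$
\eta_{ik}(y_i(t))\ge0,\qquad \eta_{ik}(g_i(t))>0,\qquad t\ge0,\ k\in\mathcal K_i .
$$

*(ii) As $t\to\infty$, we have $y_i(t)\to r^\star$, $g_i(t)\to r^\star$, $\tilde\chi_i(t)\to0$ and $\rho_i(t)\to0$.*

*(iii) If Assumptions 4 and 5 also hold, then there are $K,\lambda>0$ such that*
$$
\|y_i(t)-r^\star\|+\|g_i(t)-r^\star\|+\|\tilde\chi_i(t)\|+\|\rho_i(t)\|\le Ke^{-\lambda t},\qquad t\ge0. \tag{16}
$$
*The constant $K$ may depend on the initial condition, but $\lambda$ does not.*

**Proof.** (i) The motion consists of transfers and frozen intervals, so Lemma 1 gives invariance of $\mathcal A_i$. Each evaluation lasts a finite time that is at least $N\tau$, and by Lemma 4 there are infinitely many evaluations. The inequalities follow from Assumption 3.

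(ii) Apply Lemma 6 at $x_0=r^\star$ with $v=v_i$, and take $\theta,\varepsilon$ common to all agents. By Lemma 4 there are infinitely many visits, their scales tend to zero, and their waypoints tend to $r^\star$. After the first visit, each path joins consecutive waypoints $g,w$ and has length at most $D_i(g,w)+3\delta$. This length tends to zero by Lemma 6(b), so $g_i(t)\to r^\star$.

By (7) and Lemma 1, $V_i$ is bounded by the larger of the squared scales of the two most recent visits. Hence $\tilde\chi_i\to0$ by Assumption 3(a). Lemma 1 also gives $\rho_i\to0$. By continuity, $y_i\to h_i(\chi_i^\star(r^\star))=r^\star$.

(iii) Take $R$ from Lemma 5, and put
$$
\bar l:=3(R+2)/\theta+3,\qquad R':=2(R+2)+\bar l .
$$
Choose $n_1$ such that Lemma 5 applies from phase $n_1-1$ on and $R'\delta_{n_1}\le\min\{\varepsilon,\varepsilon_0\}$.

*Waypoints.* Let $Q$, with center $z$, be visited in a phase $j\ge n_1-1$. It contains a point $x\in\overline{\mathcal R_i}$. By Lemma 6(a), $x+\delta_jv_i$ lies in $\mathcal R_i\cap B(z,2\delta_j)$ and has clearance at least $\theta\delta_j$. The chosen waypoint therefore satisfies
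$$
\|w_i-r^\star\|\le(R+2)\delta_j,\qquad d_i(w_i)\ge\theta\delta_j/2. \tag{17}
$$

*Path length.* Consider a visit in a phase $n\ge n_1$, from $g$ to $w$, and write $\delta=\delta_n$. Every phase contains a visit, so $g$ is a waypoint of phase $n-1$ or $n$. By (7) and (17),
$$
V_i^0\le4\delta^2,\qquad \|g-r^\star\|\le2(R+2)\delta,\qquad \min\{d_i(g),d_i(w)\}\ge\theta\delta/2 .
$$
Lemma 6(b) gives $D_i(g,w)+3\delta\le\bar l\delta$. All paths eligible in Step 2 thus have length at most $\bar l\delta$ and lie in $B(r^\star,R'\delta)$.

*Path clearance.* Take a path $\gamma$ from $g$ to $w$ of length at most $D_i(g,w)+\delta$. Go straight from $g$ to $g+\delta v_i$, follow the translate $\gamma+\delta v_i$, and go straight from $w+\delta v_i$ to $w$. This path has length at most $D_i(g,w)+3\delta$. By Lemma 6(a), it lies in $\mathcal R_i$ and has clearance at least $\theta^2\delta/2$. The path chosen in Step 2 therefore has clearance at least $\theta^2\delta/4$. By (5), $b_i\ge\underline b\delta^2$ along it, where $\underline b:=\min\{1,a_3\theta^4/16\}$.

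*Time.* Lemma 2 now bounds the duration of all these transfers by a single constant $T$. By Lemma 5, each phase $n\ge n_1$ lasts at most
$$
T^\star:=(R\sqrt p)^p\,(T+2N\tau).
$$
Throughout such a phase,
$$
\|g_i-r^\star\|\le R'\delta_n,\qquad \|\tilde\chi_i\|\le2\delta_n/\sqrt{a_1},\qquad \|\rho_i\|\le\kappa_i\delta_n,
$$
and $\|y_i-g_i\|\le L\|\tilde\chi_i\|$, with $L$ as in the proof of Lemma 2. If phase $n_1$ starts at $t_1$, then a time $t\ge t_1$ belongs to a phase $n\ge n_1-1+(t-t_1)/T^\star$. All signals are bounded on $[0,t_1]$, so (16) holds with $\lambda=(\ln2)/T^\star$. Neither $R$ nor $T$ depends on the initial condition. ∎

**Corollary 1 (Convex and generic problems).** *Let Assumptions 1, 2(b) and 3 hold, with costs and constraints that have locally Lipschitz gradients. Suppose that $\emptyset\ne\mathcal S\subseteq X$, every $\mathcal G_i^\circ$ is connected, every point of $\mathcal S$ is jointly regular, and Assumption 4 holds around every point of $\mathcal S$. Then safety and (16) hold from every initial condition in $\prod_i\mathcal A_i$ in each of the following cases.*

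*(a) $\mathcal S$ is convex and $C$ is strongly convex.*

*(b) $c_1(r)$ is replaced by $c_1(r)+a^\top r$, with $a$ outside a set of measure zero. No convexity is required.*

**Proof.** Proposition 1 supplies Assumptions 2(a), 2(c) and 5. Connectedness gives (3). Apply Theorem 1. ∎

**Remark 2 (Comparison with the small-gain theorem).** Parts (i) and (ii) contain the safety, tracking, agreement and optimality conclusions of [1, Theorem 2]. Boundary optima are a gain over that theorem even in the convex case. If $\eta_{ik}(r^\star)=0$, then the corresponding reference row and DSM row of the regulated QP of [1] are both active at the optimum. DSM compatibility makes the active rows linearly dependent, whereas strong regularity of a KKT system requires them to be independent [21]. The optimality conclusion of [1, Theorem 2] thus applies only when no safety constraint is active at $r^\star$. In that case Assumption 2(c) is vacuous, and Assumption 5 follows from strong convexity.

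In return, Theorem 1 uses the cube $X$, the constants $\beta_i$, the shared data of Assumption 1, local path planning and a strictly admissible initial reference.

## 7 Limits Imposed by Nonconvex Safety Constraints

We now examine which restrictions belong to the problem itself.

**Proposition 2 (Reachability is necessary).** *Let Assumption 3 hold and let $(\chi_i(0),g_i(0))\in\mathcal A_i$. Suppose that the condition in Assumption 2(c) holds at every point of $\mathcal G_i$. If any controller produces a continuous output $y_i(t)\in\mathcal G_i$ with $y_i(t)\to r^\star$, then $r^\star\in\overline{\mathcal R_i}$.*

**Proof.** Letting $t\to0$ in Lemma 6(a) shows that the closed set $\overline{\mathcal R_i}$ is also relatively open in $\mathcal G_i$. The frozen output from the initial state, together with its limit, connects $y_i(0)$ to $g_i(0)$ within $\mathcal G_i$. The controlled output, together with its limit, connects $y_i(0)$ to $r^\star$. The union of these two sets is connected and meets $\overline{\mathcal R_i}$, so it is contained in $\overline{\mathcal R_i}$. ∎

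For the remaining limits, consider one agent in dimension $p\ge3$:
$$
\dot y=g-y,\qquad \eta_1(r)=\|r\|^2-1,\qquad \eta_2(r)=4-\|r\|^2,\qquad y(0)=g(0)\in\mathcal G^\circ .
$$
Let $\mathcal C$ be the class of $\frac12$-strongly convex costs with $\frac32$-Lipschitz gradient. Take $V=\|y-g\|^2$, $\Gamma=d^2$ and $X=[-2,2]^p$. Then Assumptions 1–4 and (3) hold for every cost in $\mathcal C$ that has a unique minimizer on $\mathcal G$.

A *deterministic governor* is any rule that generates $g(t)\in\mathcal G$ from the cost values and gradients at past outputs. Thus two costs that coincide near $y([0,T])$ produce the same output on $[0,T]$. Also $\|\dot y\|\le4$. The next proof uses the hidden-bump technique of oracle complexity [22].

**Proposition 3 (Uniqueness, growth and dimension).** *For every deterministic governor of this system, the following hold.*

*(a) For some cost in $\mathcal C$, the output does not converge to a global minimizer.*

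*(b) For every positive function $\omega$ with $\omega(t)\to0$, some cost in $\mathcal C$ has a unique minimizer $r^\star$ and yields $\limsup_{t\to\infty}\|y(t)-r^\star\|/\omega(t)=\infty$.*

*(c) Some cost in $\mathcal C$ has a unique minimizer $r^\star$, satisfies (12) on $B(r^\star,\frac18)$ with $\mu=\frac1{16}$ and $\xi=\frac12$, and yields $\|y(t)-r^\star\|>\frac18$ for all $t\le(2^{p-1}-2)/32$.*

**Proof.** Let $\Sigma$ be the unit sphere, let $c^0(r):=\frac12\|r\|^2$, and let $y^0$ be the output under $c^0$. For $z\in\Sigma$ and $s>0$, define
$$
c_{z,s}(r):=c^0(r)-\frac{s^2}{16}\Big[1-\frac{\|r-z\|^2}{s^2}\Big]_+^2 .
$$
The subtracted term has a $\frac12$-Lipschitz gradient, so $c_{z,s}\in\mathcal C$. The unique minimizer of $c_{z,s}$ on $\mathcal G$ is $z$. Since $p\ge3$, a curve of finite length meets $\Sigma$ in a set of zero surface measure.

(a) If $y^0$ does not converge, take $c^0$. Otherwise the closure of its range meets $\Sigma$ in a null set, and so it misses some ball $B(z,s)$ with $z\in\Sigma$. The cost $c_{z,s}$ produces the same output, whose limit is not $z$.

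(b) Fix a smooth $\psi\ge0$ that vanishes outside $B(0,1)$, equals its positive maximum on $B(0,\frac12)$, and satisfies $\|\nabla^2\psi\|\le\frac12$. Start with any $z_0\in\Sigma$ and $s_0=1$.

Given $c^n$, $z_n$ and $s_n$, let $y^n$ be the output under $c^n$. Pick $T_n\ge n$ with $\omega(T_n)\le s_n/(n+1)$. The cap $\{z\in\Sigma:\|z-z_n\|<s_n/4\}$ has diameter greater than $s_n/4$. Its part outside $B(y^n(T_n),s_n/8)$ is therefore nonempty and relatively open, and so it contains a point $z_{n+1}\notin y^n([0,T_n])$. Choose $0<s_{n+1}\le s_n/16$ such that $B(z_{n+1},s_{n+1})$ misses $y^n([0,T_n])$, and set
$$
c^{n+1}(r):=c^n(r)-s_{n+1}^2\,\psi\big((r-z_{n+1})/s_{n+1}\big).
$$

Each bump is supported where all earlier bumps are constant, so every $c^n$ lies in $\mathcal C$. The bumps and their gradients are uniformly summable, so $c:=\lim c^n$ lies in $\mathcal C$ as well. The point $r^\star:=\lim z_n$ lies on $\Sigma$ and maximizes every bump, while any other point is outside the support of some bump. Hence $r^\star$ is the unique minimizer of $c$ on $\mathcal G$.

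The costs $c$ and $c^n$ differ only on $B(z_{n+1},s_{n+1})$, so $y(T_n)=y^n(T_n)$. Consequently
$$
\|y(T_n)-r^\star\|\ge s_n/8-s_{n+1}\ge(n+1)\,\omega(T_n)/16 .
$$

(c) Let $Z\subset\Sigma$ be a maximal set with mutual distances at least $\frac38$. The balls $B(z,\frac12)$, $z\in Z$, cover the shell $\frac78\le\|r\|\le\frac98$. Comparing volumes gives
$$
|Z|\ge2^p\big((9/8)^p-(7/8)^p\big)\ge2^{p-1}.
$$
The balls $B(z,\frac18)$ are at distance at least $\frac18$ from one another, so $y^0$ meets at most $1+32T$ of them by time $T$. For $T=(2^{p-1}-2)/32$ it misses one, with center $z$, and $c_{z,1/8}$ produces the same output on $[0,T]$.

Finally, $c^0(r)-\frac12\ge-\nu(r)/2$ for all $r$, and $1-(1-u^2)^2\ge u^2$ for $0\le u\le1$. With $u=8\|r-z\|$, these two inequalities give (12) on $B(z,\frac18)$ with the stated constants. ∎

## 8 Example

We verify the hypotheses analytically for the five-vehicle obstacle benchmark of [1]. No numerical experiment is reported. With the isotropic gains used there, the tracking dynamics and Lyapunov function are
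$$
\ddot y_i=-4(y_i-g_i)-4\dot y_i,\qquad V_i=2\|y_i-g_i\|^2+\tfrac12\|\dot y_i\|^2 .
$$
All agents have the same safe set. It is the regular hexagon of circumradius $2$ centered at the origin, minus the open disc with center $o=(0.5,1)$ and radius $r_o=0.25$. The costs are $c_i(r)=\frac12\|r-q\|^2$.

Take $\Gamma_i=2d_i^2$, $X=[-2,2]^2$, $\sigma_i=0$ and $\beta_i=2$. The inequality $V_i\le\Gamma_i$ implies $\|y_i-g_i\|\le d_i(g_i)$. The frozen dynamics are linear and Hurwitz, with $\dot V_i=-4\|\dot y_i\|^2$. Hence Assumptions 3 and 4 hold, although $V_i$ is not a strict Lyapunov function. Since $\|o\|+r_o<\sqrt3$, the closed disc lies in the interior of the hexagon. So $\mathcal G_i^\circ$ is connected and every feasible point is jointly regular.

### 8.1 Optimum behind the obstacle

For $q=(2.5,2.5)$, the minimizer over the hexagon is $r^\star\approx(1.04,1.66)$, which is outside the disc. Inequality (13) holds on the hexagon and hence on $\mathcal S$. In the simulations of [1], the unshaped flow stops on the obstacle near $(0.34,0.81)$, while a run with tangential shaping reaches $r^\star$. Theorem 1 guarantees safe exponential convergence from every initial condition in $\prod_i\mathcal A_i$.

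### 8.2 Optimum on the obstacle boundary

Now place $q$ inside the disc, with $\varrho:=\|q-o\|/r_o\in(0,1)$, and put $r^\star:=o+(q-o)/\varrho$. Expanding the squares gives
$$
\|r-q\|^2-\|r^\star-q\|^2=(1-\varrho)\big(\|r-o\|^2-r_o^2\big)+\varrho\|r-r^\star\|^2 .
$$
The first term on the right is nonnegative on $\mathcal S$, so (13) holds. The outputs therefore converge safely and exponentially to a minimizer on the nonconvex boundary, which is the case left open in [1].

## 9 Conclusion and Future Work

We have given a hybrid reference governor that steers nonlinear agents safely to the global solution of a nonconvex agreement problem, without a small-gain condition. The solution must be unique, reachable, regular for each agent and located in a known cube, and lower curvature bounds for the costs must be known. Under quadratic growth and locally exponential tracking with quadratic margins, each halving of the error bound eventually takes a bounded time, also on an obstacle boundary.

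The bound on this time is exponential in the output dimension, so the method suits planar and spatial workspaces. Proposition 3 shows that some exponential dependence is unavoidable in the worst case, but we do not claim that our rate constant is optimal. Noisy gradient measurements and obstacles that must be discovered online remain open.
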